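\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Bu}{\mathfrak{B}_u}
\newcommand{\Bh}{\mathfrak{B}_{rc}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\xx}{\boldsymbol{\xi}}

\title{Unstable Phases, Spectrum and Uniform Mixing\\ of the Mean-Field Swendsen-Wang Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Swendsen-Wang algorithm for the ferromagnetic Potts model on the $n$-vertex complete graph, with a fixed number $q\geq3$ of colors and a fixed inverse temperature $B$. Galanis, \v{S}tefankovi\v{c} and Vigoda showed that its total variation mixing time is $\Theta(1)$ for $B<\Bu$, $\Theta(n^{1/3})$ for $B=\Bu$ and $\Theta(\log n)$ for $B\geq\Bh$, and that it mixes slowly between the two thresholds. We ask how long it takes until every configuration has the right probability up to a small relative error. We prove that this uniform mixing time, and the $L^p$ mixing time for every fixed $p>1$, is (i) $\Theta(1)$ for $B<\Bu$, (ii) $\Theta(n^{4/3})$ for $B=\Bu$, and (iii) $\Theta(n)$ for $B\geq\Bh$. We find the leading constant for $B=\Bu$ and for $B>\Bh$. In the latter case it is determined by an unstable phase with two giant components. We also compute the limit of the whole spectrum of the chain, as a set, for all but finitely many $B$. Every critical point of the free energy, stable or not, contributes an explicit family of eigenvalues.
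\end{abstract}

\section{Introduction}

A Markov chain which has mixed in total variation may still overweight a rare event by an enormous factor. Uniform mixing rules this out, and is the guarantee one needs in order to condition on rare events. This paper determines the price of that guarantee for the mean-field Swendsen-Wang algorithm.

Let $V$ be the vertex set of the complete graph on $n$ vertices and fix $q\geq3$ and $B>0$. The Potts distribution gives a configuration $\sigma:V\to[q]$ probability
\[
\mu(\sigma)\propto(1-B/n)^{-m(\sigma)},
\]
where $m(\sigma)$ counts monochromatic edges. The \emph{phase} of $\sigma$ is the vector $\al=(\alpha_1,\dots,\alpha_q)$ of its color densities. The configurations with phase $\al$ have total weight $\exp(n\Psi(\al)+O(\log n))$, where
\[
\Psi(\al)=\sum_{j}\psi(\alpha_j),\qquad \psi(z)=-z\ln z+Bz^2/2 .
\]
A step of the Swendsen-Wang (SW) algorithm has two parts.
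\begin{itemize}
\item \emph{Percolation:} retain each monochromatic edge independently with probability $B/n$.
\item \emph{Coloring:} give each component of the retained graph an independent uniform color.
\end{itemize}
The transition matrix $P$ is reversible with respect to $\mu$. It is positive semidefinite, since the two parts are adjoint conditional expectations. We write $\lambda_2$ for its second largest eigenvalue. For $1\leq p\leq\infty$ let
\[
d_p(t)=\max_\sigma\Big\|\frac{P^t(\sigma,\cdot)}{\mu}-1\Big\|_{L^p(\mu)},\qquad T_p=\min\{t: d_p(t)\leq1/4\}.
\]
Then $T_\infty$ is the uniform mixing time, and $T_1$ has the order of the usual mixing time $\Tmix$.

Much is known about $\Tmix$. Gore and Jerrum \cite{GJ} proved slow mixing at the order/disorder transition, and the Ising case $q=2$ was analyzed by Cooper et al.\ \cite{CDFR} and Long et al.\ \cite{LNNP}. For $q\geq3$ the relevant thresholds are
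\[
\Bu=\min_{\omega>0}\Big\{\omega+\frac{q\omega}{e^\omega-1}\Big\},\qquad \Bh=q .
\]
Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} proved that $\Tmix$ is $\Theta(1)$ for $B<\Bu$, $\Theta(n^{1/3})$ for $B=\Bu$, $\exp(n^{\Omega(1)})$ for $\Bu<B<\Bh$, and $\Theta(\log n)$ for $B\geq\Bh$; see also Blanca and Sinclair \cite{BS}. Gheissari, Lubetzky and Peres \cite{GLP} raised the slow mixing bound to $\exp(\Omega(n))$. Blanca and Song \cite{BSo} proved cutoff for $B>\Bh$, and Blanca, Gheissari and Zhang \cite{BGZ} determined which product initializations avoid the slowdown. We know of no work on $p>1$ for this chain. In the three fast regimes, the standard comparisons with $\Tmix$ only place the order of $T_p$ between $1$ and $n$, between $n^{1/3}$ and $n^{4/3}$, and between $\log n$ and $n\log n$.

To state our results, for $z>1/B$ let $z^*\in(0,1/B)$ solve $z^*e^{-Bz^*}=ze^{-Bz}$, and for $z\leq1/B$ let $z^*=z$. Percolation on a color class of density $z$ produces a giant component of density $g(z)=z-z^*$. The analysis in \cite{GSV} rests on the map
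\[
F(z)=1/q+(1-1/q)\,g(z),
\]
which describes the largest color class when there is a single giant. We will need phases with several giants. A \emph{critical phase of type $k$}, for $1\leq k\leq q$, is a permutation of a probability vector
\begin{equation}\label{eq:crit}
\mm=(\underbrace{a,\dots,a}_{k},\underbrace{b,\dots,b}_{q-k}),\qquad a>1/B,\quad b=a^* .
\end{equation}
For $B\leq q$ the uniform phase $\uu=(1/q,\dots,1/q)$ is also called critical, of type $0$. These are exactly the critical points of $\Psi$. For $B>\Bh$ there is one vector \eqref{eq:crit} for each $k$, which we denote by $\mm_k$, with values $a_k,b_k$. For $B\in\{\Bu,\Bh\}$ there is exactly one with $k=1$, again denoted by $\mm_1$.

\begin{theorem}\label{thm:main}
Fix $q\geq3$, $B>0$ and $p\in(1,\infty]$. As $n\to\infty$, the SW algorithm satisfies:
\begin{enumerate}
\item\label{p:high} For $B<\Bu$, $T_p=\Theta(1)$.
\item\label{p:Bu} For $B=\Bu$, $\displaystyle T_p=\Big(1-\frac1p+o(1)\Big)\frac{\Psi(\uu)-\Psi(\mm_1)}{\Gamma}\,n^{4/3}$, with $\Gamma>0$ given by \eqref{eq:Gamma}.
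\item\label{p:slow} For $\Bu<B<\Bh$, $T_p=\exp(\Theta(n))$.
\item\label{p:Bh} For $B=\Bh$, $T_p=\Theta(n)$.
\item\label{p:low} For $B>\Bh$, $\displaystyle T_p=\Big(1-\frac1p+o(1)\Big)\frac{\Psi(\mm_1)-\Psi(\mm_2)}{\ln\big(\frac{q}{q-1}\,g'(a_2)\big)}\,n$.
\end{enumerate}
\end{theorem}

Part~\ref{p:slow} is a direct consequence of \cite{GLP} and is listed for completeness. In Parts~\ref{p:Bu} and~\ref{p:low} the asymptotics are unchanged if $1/4$ is replaced by any positive constant, so there is cutoff in $L^p$. We do not determine the constant at $B=\Bh$.

For example, when $q=3$ and $B=4$ we get $T_\infty\approx0.34\,n$, whereas $\Tmix\approx1.5\ln n$ by \cite{BSo}. The phase $\mm_2$ responsible for this difference is the saddle between two majority phases. It is the bottleneck of the Glauber dynamics, which needs exponential time to cross it \cite{Lee,KL}. The SW algorithm never has to cross this saddle. Nevertheless the height of the saddle reappears, as the coefficient of $n$ in $T_\infty$.

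The explanation is that $P$ has eigenfunctions concentrated near each critical phase, however improbable that phase is. For a critical phase $\mm$ of type $k\geq1$ put
\begin{equation}\label{eq:params}
x=1-\frac ba,\quad G=g'(a),\quad M=\Big(1-\frac kq\Big)G,\quad
\nu_k=\prod_{i=0}^{k-1}\Big(1-\frac iq\Big),\quad r(\mm)=\frac{\nu_k\,G^{1-k}}{\max\{1,M\}} .
\end{equation}
Let $\rho=M$ if $M\leq1$ and $\rho=1/M$ otherwise. With $\mathbb N=\{0,1,\dots\}$ and $0^0=1$, define
\[
\Lambda(\mm)=\Big\{r(\mm)\,G^{-i}\,x^{i'}\rho^{\,j}\big((1-k/q)x\big)^{j'}\ :\ i,i',j,j'\in\mathbb N,\ i+i'\in\mathcal I_k\Big\},
\]
where $\mathcal I_1=\{0\}$, $\mathcal I_2=2\mathbb N$, and $\mathcal I_k=\mathbb N\setminus\{1\}$ for $k\geq3$. For type $0$ let $r(\uu)=1$ and $\Lambda(\uu)=\{1\}$. A critical phase is \emph{degenerate} if it has $M=1$, or if it is $\uu$ and $B=q$. We call $B$ \emph{regular} if no critical phase is degenerate. This excludes only finitely many values, all in $[\Bu,\Bh]$, among them the two endpoints.

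\begin{theorem}\label{thm:spec}
Fix $q\geq3$ and a regular $B>0$. As $n\to\infty$, the spectrum of $P$ converges in Hausdorff distance to $\{0\}\cup\bigcup_{\mm}\Lambda(\mm)$, where $\mm$ ranges over the critical phases. Moreover, $\lambda_2\to0$ for $B<\Bu$ and $\lambda_2\to F'(a_1)$ for $B>\Bh$.
\end{theorem}

The number $F'(a_1)$ also governs the cutoff time in \cite{BSo}. Theorem~\ref{thm:spec} is a counterpart of the harmonic approximation for Schr\"odinger operators \cite{Simon}, and the factor $G^{1-k}$ in $r(\mm)$ is the familiar rate of escape from a hyperbolic fixpoint \cite{Kifer}. A Gaussian approximation at the unstable fixpoint with one giant appears in \cite{BGZ}. The principle that small sets control uniform mixing underlies the spectral profile bound \cite{GMT}, which does not give leading constants. Finally, Chen and Saloff-Coste \cite{CSC} gave a general criterion for cutoff in $L^p$, and we borrow their interpolation step.

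Section~\ref{sec:approach} outlines the proofs. Sections~\ref{sec:phases} and~\ref{sec:rg} contain the facts we need about $\Psi$ and about random graphs. Theorem~\ref{thm:spec} is proved in Section~\ref{sec:spec}. After some general estimates in Section~\ref{sec:basic}, we treat $B>\Bh$, $B=\Bh$, $B<\Bu$ and $B=\Bu$ in Sections~\ref{sec:low}--\ref{sec:Bu}.

\section{Proof Approach}\label{sec:approach}

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. Norms of vectors are Euclidean unless marked otherwise. A color is \emph{heavy} if its density exceeds $1/B$. We write $d(\al)$ for the distance from $\al$ to the set of critical phases, $N_\eta(\mm)$ for the set of phases within distance $\eta$ of some permutation of $\mm$, and $U=\max\Psi-\Psi$.

\subsection{Critical Phases}

The critical points of $\Psi$ are known (see \cite{Lee}), and we recall what we need. The function $\psi'$ decreases on $(0,1/B)$, increases afterwards, and satisfies $\psi'(z)=\psi'(z^*)$. Hence $\al$ is a critical point iff $\alpha_1^*=\dots=\alpha_q^*$, which gives \eqref{eq:crit}. The function $g$ is Lipschitz. For $z>1/B$ it is smooth with $g''<0$ \cite[Lemma 8]{GSV}, and
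\[
g'(z)=\frac{g(z)/z}{1-Bz^*}>1,
\]
the inequality holding because $z^*$ is decreasing.

Put $\omega=B(a-b)$. Then $Bb=\omega/(e^\omega-1)$, and the condition $ka+(q-k)b=1$ becomes
\begin{equation}\label{eq:hk}
B=h_k(\omega):=k\omega+\frac{q\omega}{e^\omega-1}.
\end{equation}
Since $d\omega/da=BG$ and $db/da=1-G$, we have $h_k'(\omega)=q(1-M)/G$. The function $h_k$ is strictly convex, with $h_k(0)=q$ and $h_k'(0)=k-q/2$, and $\Bu=\min h_1$. This has the following consequences. There are finitely many critical phases. The irregular values of $B$ are $q$ and the numbers $\min h_k$ for $1\leq k<q/2$. For $B<\Bu$ only $\uu$ is critical, and for $B=\Bu$ only $\uu$ and the permutations of $\mm_1$ are. For $B>q$, equation \eqref{eq:hk} has one positive root for each $k$, and there $M<1$. The same holds for $B=q$ and $k=1$.

\subsection{Simplified Dynamics with Several Giants}

Let $\gamma(j)$ be the new color of the largest component of color class $j$, with ties broken at random. The values $\gamma(j)$ are uniform and independent of each other and of the percolation. With $x_j=g(\alpha_j)/\alpha_j$ (and $x_j=0$ for an empty class), define the stochastic matrix $R=R(\al,\gamma)$ by
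\[
R_{jl}=x_j\mathbf 1\{\gamma(j)=l\}+(1-x_j)/q .
\]
It depends on $\gamma$ only through the heavy colors. If fluctuations are ignored, the next phase is
\begin{equation}\label{eq:map}
\al R=\uu+\sum_j g(\alpha_j)\,(\ee_{\gamma(j)}-\uu),
\end{equation}
where $\ee_1,\dots,\ee_q$ are the unit vectors. The next two lemmas extend the connection between $F$ and $\Psi$ found in \cite[Lemma 3]{GSV}. They say that $\Psi$ increases under \eqref{eq:map}, whatever $\gamma$ is.

\begin{lemma}\label{lem:mono}
For all $\al$ and $\gamma$ we have $\Psi(\al R)\geq\Psi(\al)$. Equality holds iff $\al$ is critical and $\gamma$ is injective on the heavy colors.
\end{lemma}

Call a subset $N$ of the simplex \emph{admissible} if it is closed, is invariant under permutations of the colors, contains no degenerate critical phase, and has no critical phase on its boundary.

\begin{lemma}\label{lem:gain}
If $N$ is admissible, then for all $\al\in N$, all $\gamma$ and all phases $\al'$,
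\[
\Psi(\al')-\Psi(\al)\geq c\,d(\al)^2-C\|\al'-\al R\|^2 .
\]
\end{lemma}

The third lemma shows that $\mm_2$ is the worst of the unstable phases.

\begin{lemma}\label{lem:two}
Let $B>\Bh$, $\Delta_k=U(\mm_k)$ and $r_k=r(\mm_k)$. Then $0=\Delta_1<\dots<\Delta_q$ and $1=r_1>\dots>r_q$. Moreover $\Delta_k\leq(k-1)\Delta_2$ and $r_k\leq r_2^{k-1}$.
\end{lemma}

\subsection{Proof Sketches}

\textbf{The spectrum:} By Lemma~\ref{lem:gain}, a transition can be typical in both directions only within distance $O(n^{-1/2})$ of a critical phase. By reversibility, all other transitions together form an operator of small norm. What remains converges to a Gaussian kernel, which we diagonalize. The factor $\nu_k$ is the probability that $k$ giants receive distinct colors.

\textbf{Mixing for $B\geq\Bh$:} For $B>\Bh$, the chain can stay near $\mm_k$ for $t$ steps with probability about $r_k^t$, while this region has mass about $e^{-n\Delta_k}$. It therefore contributes $r_k^te^{(1-1/p)n\Delta_k}$ to $d_p(t)$. For the matching upper bound, we cut each trajectory at its most probable state and reverse the second half. For $B=\Bh$ we prove that the spectral gap is bounded below and that the chain can linger near $\uu$.

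\textbf{Mixing for $B<\Bu$:} The same cutting argument applies. Now the probability of staying among improbable states is so small that the density becomes bounded in $O(1)$ steps.

\textbf{Mixing for $B=\Bu$:} Near $\mm_1$ the largest color class follows a diffusion on the time scale $n^{1/3}$. The chain stays there for $t$ steps with probability about $\exp(-\Gamma t/n^{1/3})$, and this has to become exponentially small in $n$.

\section{Analysis of the Critical Phases}\label{sec:phases}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For $\theta>0$, the function $s\mapsto\psi(s+\theta)-\psi(s)$ has the strictly increasing derivative $B\theta-\ln(1+\theta/s)$. If $\theta=g(z)$, this vanishes at $s=z^*$. So for $z>1/B$,
\begin{equation}\label{eq:add}
\psi(s+g(z))-\psi(s)\geq\psi(z)-\psi(z^*),\quad\text{with equality only for }s=z^*.
\end{equation}
Let $\bar s$ be the average of the $\alpha_j^*$. The vector $\al R$ is obtained from $(\bar s,\dots,\bar s)$ by adding each $g(\alpha_j)$ to coordinate $\gamma(j)$. Applying \eqref{eq:add} to each addition gives
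\begin{equation}\label{eq:jensen}
\Psi(\al R)-\Psi(\al)\geq q\psi(\bar s)-\sum_j\psi(\alpha_j^*)\geq0,
\end{equation}
since $\psi$ is strictly concave on $[0,1/B]$. The second inequality is tight iff all $\alpha_j^*$ equal $\bar s$, that is, iff $\al$ is critical. In that case the first is tight iff no coordinate receives two giants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $e=\|\al'-\al R\|$ and let $\mm\in N$ be critical. The derivative of $\al\mapsto(\alpha_j^*)_j$ at $\mm$ multiplies the heavy coordinates by $1-G$ and fixes the others. It can send a nonzero vector with sum zero to a constant vector only if $k\geq1$ and $k/(1-G)+q-k=0$, which means $M=1$. As $\mm$ is not degenerate, we get $\sum_j(\alpha_j^*-\bar s)^2\geq c\,d(\al)^2$ near $\mm$. Also $\psi''(m_j^*)<0$, so \eqref{eq:jensen} yields $\Psi(\al R)-\Psi(\al)\geq c\,d(\al)^2$ there.

Suppose that $\gamma$ is injective on the heavy colors. Then $\al R$ is within $O(d(\al))$ of a critical point, so for small $e$ we have $\Psi(\al')\geq\Psi(\al R)-O(d(\al)e+e^2)$. The claim follows in this case from the AM-GM inequality.

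After removing these neighborhoods, the remaining triples $(\al,\gamma,\al')$ form a compact set. On it, $\Psi(\al')-\Psi(\al)$ is positive wherever $e=0$, by Lemma~\ref{lem:mono}. Hence it is at least a positive constant when $e\leq\delta$, for some $\delta>0$. For $e>\delta$ it suffices to take $C$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $k\in[1,q]$ be real in \eqref{eq:hk}. The root $\omega$ is smooth and strictly decreasing in $k$, so $a_k$ decreases and $b_k$ increases. Differentiating $ka_k+(q-k)b_k=1$ and using $\psi'(a_k)=\psi'(b_k)$, we find
\[
-\frac{d}{dk}\big[k\psi(a_k)+(q-k)\psi(b_k)\big]=\int_{b_k}^{a_k}\big(\psi'(a_k)-\psi'(z)\big)\,dz .
\]
The integrand is positive, and both it and the interval shrink as $k$ grows. Thus $\Delta_k$ is strictly increasing and concave. The maximum of $\Psi$ is attained at a critical point because $\psi'(0+)=\infty$, so $\Delta_1=0$ and $\Delta_k\leq(k-1)\Delta_2$. The claims on $r_k=\prod_{i=1}^{k-1}\big((1-i/q)/g'(a_k)\big)$ hold because $g'(a_k)>1$ increases with $k$.
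\end{proof}

\section{Random Graph Lemmas}\label{sec:rg}

\subsection{Component sizes}

Consider $G(zn,B/n)$ for $z\in[0,1]$, and let $C_1$ be its largest component. When $z>1/B$ we call $C_1$ the giant. The following facts are standard.

\begin{lemma}\label{lem:rg}
\begin{enumerate}
\item\label{rg:ld} For each $\delta>0$ there are $K,c$ such that, for all $z$, with probability at least $1-e^{-cn}$ we have $\big||C_1|-g(z)n\big|\leq\delta n$, and at most $\delta n$ vertices outside $C_1$ lie in components larger than $K$.
\item\label{rg:clt} Uniformly for $z$ in a compact subset of $(0,1]\setminus\{1/B\}$, the following hold. If $z>1/B$, then $(|C_1|-g(z)n)/\sqrt n$ has bounded moments of all orders, has mean $O(n^{-1/4})$, and is asymptotically normal with variance $g'(z)z^*/(1-Bz^*)$. The sum of the squared sizes of the non-giant components, divided by $n$, has bounded moments of all orders and tends in probability to $z^*/(1-Bz^*)$.
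\item\label{rg:iso} Among any $s$ given vertices of $G(n,B/n)$, at least $cs$ are isolated with probability at least $1-Ce^{-cs}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part~\ref{rg:ld}, the bound on $|C_1|$ for fixed $z$ follows from the large deviation principle in \cite{OC}. It is uniform because $|C_1|$ is monotone in $z$. The expected number of vertices in components of size at most $K$ is within $\delta n$ of $z^*n$ when $K$ is large, uniformly in $z$ by Dini's theorem. One edge changes this number by at most $2K$, and the number of edges is $O(n)$ and exponentially concentrated. Azuma's inequality, applied given the number of edges, completes the proof after rescaling $\delta$.

In Part~\ref{rg:clt}, normality is \cite[Theorem 1]{BR}, the moments follow from the Gaussian tail bounds in \cite[Lemma 5.4]{LNNP} and \cite{BR2}, and the mean is in \cite[Lemma 15]{GSV}. The limit of the sum of squares is in \cite{JL}. By Jensen's inequality its moments are bounded by those of $|C(v)|\mathbf 1\{v\text{ is not in the giant}\}$, where $C(v)$ is the component of a vertex $v$. This variable has an exponential tail. Indeed, for $s\leq cn$,
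\[
\Pr(|C(v)|=s)\leq\Pr\big(\mathrm{Bin}(zn-1,1-(1-B/n)^s)=s-1\big)\leq Ce^{-cs},
\]
and Part~\ref{rg:ld} handles larger $s$.

For Part~\ref{rg:iso}, the argument of Part~\ref{rg:ld} with $K=1$ shows that $cs$ of the vertices have no neighbor among the $s$, with the required probability. Each of them independently has no other neighbor with probability at least $(1-B/n)^n$.
\end{proof}

The percolation graph of any configuration is dominated by $G(n,B/n)$, so Part~\ref{rg:iso} applies to it as well.

\subsection{One step of the algorithm}

Fix a partition $V_1,\dots,V_q$ of $V$ with sizes $n_i$, and let $A_{ij}$ count the vertices of $V_i$ with color $j$. Primes denote values after one step. The step is \emph{$\delta$-accurate} if $\sum_{i,j}|A'_{ij}-(AR)_{ij}|\leq\delta n$. This implies $\|\al'-\al R\|_1\leq\delta$.

\begin{lemma}\label{lem:acc}
For each $\delta>0$, each partition and each configuration, the step is $\delta$-accurate with probability at least $1-e^{-cn}$, where $c=c(\delta)$.
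\end{lemma}

\begin{proof}
Apply Part~\ref{rg:ld} of Lemma~\ref{lem:rg} to each color class, with a smaller $\delta$. Given its size, the largest component is a uniformly random subset of its class, so Hoeffding's inequality controls its intersection with each $V_i$. The same inequality controls the coloring of the components of size at most $K$. The remaining vertices are too few to matter.
\end{proof}

Next let $\mm$ be as in \eqref{eq:crit}, or let $\mm=\uu$ with $B<q$, in which case $k=0$ and $b=1/q$. On the hyperplane $\mathbb H$ of vectors with sum zero, the derivative of \eqref{eq:map} at $\mm$, for $\gamma=\mathrm{id}$, is the symmetric map
\[
\MM=G\sum_{j\leq k}(\ee_j-\uu)(\ee_j-\uu)^{\mathsf T}.
\]
Let $\Phi$ be the centered Gaussian density on $\mathbb H$ with covariance $\frac{b}{1-Bb}(\mathrm{Id}+\MM)$, with respect to Lebesgue measure in the first $q-1$ coordinates. Put $\xx=\sqrt n(\al'-\al R)$.

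\begin{lemma}\label{lem:clt}
Let $\al$ be in a small neighborhood of $\mm$, and condition on $\gamma(j)=j$ for $j\leq k$.
\begin{enumerate}
\item\label{c:mom} Uniformly in $\al$, all moments of $\xx$ are bounded and $E[\xx]=O(n^{-1/4})$.
\item\label{c:weak} If $\al\to\mm$, then $\xx$ converges in law to the density $\Phi$.
\item\label{c:loc} Mark a fixed number $\ell$ of vertices, with colors $s_1,\dots,s_\ell$. Let $\al,\al'$ be phases of configurations with $\sqrt n(\al-\mm)\to y$ and $\sqrt n(\al'-\mm)\to y'$. Then $n^{(q-1)/2}$ times the probability of moving to phase $\al'$, with marked colors $s_1',\dots,s_\ell'$, tends to
\[
\mathcal K(y,s;y',s'):=\Phi(y'-\MM y)\prod_{i\leq\ell}R(\mm,\mathrm{id})_{s_is_i'} .
\]
\end{enumerate}
Part~\ref{c:mom} also holds for any other values of $\gamma(1),\dots,\gamma(k)$.
\end{lemma}

\begin{proof}
If $L_j$ is the size of the giant of color $j$, then
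\[
\sqrt n\,\xx=\sum_{j\leq k}\big(L_j-g(\alpha_j)n\big)(\ee_{\gamma(j)}-\uu)+\sum_{S\text{ non-giant}}|S|\,(\ee_{\mathrm{color}(S)}-\uu).
\]
Given the percolation, the terms of the second sum are independent and centered. Part~\ref{c:mom} follows from Lemma~\ref{lem:rg} and Hoeffding's inequality. The non-giant components have size $o(\sqrt n)$ with high probability. By Lindeberg's theorem, the conditional law of the second sum, divided by $\sqrt n$, therefore converges in probability to the Gaussian with covariance $\frac b{1-Bb}\mathrm{Id}$. The first sum contributes an independent Gaussian with covariance $\frac b{1-Bb}\MM$. This proves Part~\ref{c:weak}.

Outside an exponentially unlikely event, we can set aside $\lfloor cn\rfloor$ isolated vertices. Their contribution to $\xx$ is independent of the rest and obeys the uniform local limit theorem for the multinomial distribution. The rest converges in law, as one sees by dividing characteristic functions. Convolving the two proves Part~\ref{c:loc} for $\ell=0$.

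For $\ell>0$ take the $V_i$ to be the current color classes. Given $A'$, the new colors of the marked vertices are drawn without replacement from the rows of $A'$, by symmetry. By Lemma~\ref{lem:acc}, the normalized rows are arbitrarily close to those of $R(\mm,\mathrm{id})$ outside an exponentially unlikely event.
\end{proof}

\section{The Limiting Spectrum: Proof of Theorem~\ref{thm:spec}}\label{sec:spec}

The phase, together with the colors of $\ell$ marked vertices, is a reversible Markov chain. In this section $Q$ denotes its transition matrix and $\pi$ its stationary distribution. For $\ell=0$ we call it the \emph{phase chain}. Every eigenvalue of $Q$ is an eigenvalue of $P$. For a set $N$ of phases let $Q_N=\mathbf 1_NQ\mathbf 1_N$. Operator norms are taken in $L^2(\pi)$.

We first show that boundedly many marks capture all eigenvalues which are not small. The bound $1-1/q$ below is a spectral form of the coupling in \cite{CDFR}.

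\begin{lemma}\label{lem:marks}
Every eigenfunction of $P$ with eigenvalue $\lambda>1-1/q$ is a function of the phase. For each $\eps>0$ there is an $\ell$ such that every eigenvalue $\lambda>\eps$ of $P$ is an eigenvalue of the chain with $\ell$ marks.
\end{lemma}

\begin{proof}
The matrix $P$ commutes with permutations of $V$. Suppose that an eigenfunction $f$ changes sign under each of $j\geq1$ disjoint transpositions $(v_i\,v_i')$. Then $f$ vanishes unless each pair has two different colors. Evaluating $Pf=\lambda f$ where $|f|$ is largest, we see that $\lambda$ is at most the maximal probability of this event after one step. That probability is at most $1-1/q$. Each isolated $v_i$ contributes an independent factor $1-1/q$, so by Lemma~\ref{lem:rg} it is also at most $Ce^{-cj}$.

If $f$ is not a function of the phase, then for some transposition $\tau$ the eigenfunction $f-f\circ\tau$ is nonzero and changes sign under $\tau$. This gives the first claim. For the second, choose $f\neq0$ in the eigenspace with $j\geq0$ maximal. Then $j$ is bounded in terms of $\eps$. By maximality, $f-f\circ\tau=0$ for each transposition $\tau$ of the other vertices. So $f$ depends only on the phase and the colors of $2j$ vertices.
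\end{proof}

Let $N$ be admissible. Call a transition from $\al\in N$ to $\al'$ \emph{$K$-typical} if $\|\al'-\al R\|\leq K/\sqrt n+c_0\,d(\al)$ for some $\gamma$. If the constant $c_0$ is small, Lemma~\ref{lem:gain} shows that such a transition satisfies
\begin{equation}\label{eq:typ}
\Psi(\al')-\Psi(\al)\geq c\,d(\al)^2-CK^2/n .
\end{equation}
We apply Lemma~\ref{lem:clt} near the critical phases and Lemma~\ref{lem:acc} elsewhere. This gives, for every $s>0$ and from every state in $N$,
\begin{equation}\label{eq:atyp}
\Pr(\text{the transition is not $K$-typical})\leq C_sK^{-s}+e^{-cn}.
\end{equation}
We also note a consequence of the Cauchy-Schwarz inequality and stationarity. If a set $\mathcal E$ of transitions has probability at most $\eps$ from every state, then
\begin{equation}\label{eq:cs}
\sum_{(z,z')\in\mathcal E}\pi(z)Q(z,z')\,|f_1(z)f_2(z')|\leq\sqrt\eps\,\|f_1\|_2\|f_2\|_2 .
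\end{equation}
By reversibility the same bound holds for the reversals of the transitions in $\mathcal E$.

\begin{lemma}\label{lem:local}
Let $N$ be admissible and $N(\varrho)=\{\al\in N: d(\al)\leq\varrho/\sqrt n\}$. Then
\[
\lim_{\varrho\to\infty}\limsup_{n\to\infty}\|Q_N-Q_{N(\varrho)}\|=0 .
\]
\end{lemma}

\begin{proof}
If a transition within $N$ and its reversal are both $K$-typical, then adding the two inequalities \eqref{eq:typ} gives $d(\al)^2+d(\al')^2\leq CK^2/n$. Take $K$ to be a small multiple of $\varrho$. Then each transition in $Q_N-Q_{N(\varrho)}$ fails to be typical in at least one direction. Now use \eqref{eq:atyp} and \eqref{eq:cs}.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $N$ be admissible and fix $\ell$. For each $i$, the $i$-th largest eigenvalue of $Q_N$ converges to that of a direct sum of compact operators $\mathcal K_\mm$, one for each critical phase in $N$ up to permutation. The nonzero eigenvalues of $\mathcal K_\mm$ are the elements of $\Lambda(\mm)$ with $i'+j'\leq\ell$. The largest is $r(\mm)$, and it is simple.
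\end{lemma}

\begin{proof}
We first diagonalize the kernel $\mathcal K$ of Lemma~\ref{lem:clt}. For type $0$ it has rank one and eigenvalue $1$, so let $k\geq1$. Let $\mathbb H_k\subseteq\mathbb H$ consist of the vectors supported on the first $k$ coordinates. The map $\MM$ equals $G$ on $\mathbb H_k$. If $k<q$, it equals $M$ on one further line, and it vanishes on the remaining directions. In a corresponding orthonormal basis, $\Phi(y'-\MM y)$ is a product of one-dimensional kernels
\[
f\mapsto E[f(\theta y+\xi)],\qquad \xi\text{ centered Gaussian of variance }v,\quad\theta\in\{G,M,0\}.
\]
Such a kernel is reversible for the weight $\exp(-(1-\theta^2)y^2/(2v))$. For $\theta<1$ its eigenfunctions are the Hermite polynomials, with eigenvalues $\theta^i$. For $\theta>1$ the Gaussian density of variance $v/(\theta^2-1)$ has eigenvalue $1/\theta$, so its $i$-th derivative has eigenvalue $\theta^{-1-i}$. In both cases these functions are a basis of the weighted $L^2$ space.

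The matrix $R(\mm,\mathrm{id})$ is reversible for $\mm$. Its nonzero eigenvalues are $1$ on the constants, $x$ on $\mathbb H_k$, and, if $k<q$, the simple eigenvalue $(1-k/q)x$. Thus $\mathcal K$ is compact and self-adjoint for a product weight. Both the kernel and the weight are invariant under the stabilizer $S_k\times S_{q-k}$ of $\mm$. Let $\overline{\mathcal K}$ be $\mathcal K$ composed with the projection onto invariant functions, and define $\mathcal K_\mm=\nu_k\overline{\mathcal K}$, with $\nu_0=1$.

Consider the product eigenfunctions with nonzero eigenvalue which have total degree $i$ in $\mathbb H_k$ and in which $i'$ given marks have eigenvalue $x$. The group $S_{q-k}$ acts trivially on them, and $S_k$ acts as on $\mathrm{Sym}^i\mathbb H_k\otimes\mathbb H_k^{\otimes i'}$. We claim that this space has a nonzero invariant vector iff $i+i'\in\mathcal I_k$. For $k=1$ we have $\mathbb H_1=0$, and for $k=2$ the space $\mathbb H_2$ is the sign representation. For $k\geq3$ there is no invariant in degree $1$, while products of $\sum y_j^2$ and $\sum y_j^3$ give invariants in $\mathrm{Sym}^{i+i'}\mathbb H_k$ in every other degree. So $\mathcal K_\mm$ has the stated eigenvalues.

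We turn to convergence. By Lemma~\ref{lem:local} it is enough to study $Q_{N(\varrho)}$. If $\gamma$ merges two giants of $\mm$, then $\mm R$ has one coordinate equal to $b$ and another larger than $a$, so it is not critical. Hence, for small $\delta$, a $\delta$-accurate step within $N(\varrho)$ goes from the ball around $\mm$ to the ball around a permutation of $\mm$. By Lemma~\ref{lem:acc} and \eqref{eq:cs} we may discard transitions between different orbits.

The entries of $Q$ do not change if the colors are permuted in either argument. So the block of the orbit of $\mm$ has the same nonzero eigenvalues as the matrix $\widetilde Q=\binom qkQ$ restricted to the single ball around $\mm$. The giants receive any given permutation of $[k]$ with probability $q^{-k}$, and $\binom qk k!\,q^{-k}=\nu_k$. Lemma~\ref{lem:clt} therefore gives $n^{(q-1)/2}\widetilde Q\to\mathcal K_\mm$, uniformly on the rescaled ball.

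By reversibility, $\widetilde Q$ is similar to the symmetric matrix with entries $(\widetilde Q(z,z')\widetilde Q(z',z))^{1/2}$. View this matrix as an integral operator with a piecewise constant kernel. It converges in Hilbert-Schmidt norm to the restriction of the kernel $(\mathcal K_\mm(z,z')\mathcal K_\mm(z',z))^{1/2}$ to the ball of radius $\varrho$. The unrestricted kernel is unitarily equivalent to $\mathcal K_\mm$. Being compact, it is the norm limit of its restrictions as $\varrho\to\infty$. The min-max principle completes the proof.
\end{proof}

\begin{corollary}\label{cor:dir}
For admissible $N$, $\|Q_N\|$ tends to the largest $r(\mm)$ over the critical phases $\mm\in N$, and to $0$ if there are none.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
For regular $B$ the whole simplex is admissible. Combine Lemmas~\ref{lem:marks} and~\ref{lem:conv} and let $\ell\to\infty$. Here we use that $0$ is an eigenvalue of $P$, which has repeated rows, and that the elements of $\Lambda(\mm)$ with $i'+j'>\ell$ are at most $x^\ell$.

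For $B<\Bu$ the limit operator has rank one for every $\ell$, so $\lambda_2\to0$. For $B>\Bh$ we have $r_2<1-1/q<F'(a_1)$, so the second eigenvalue of the phase chain tends to $F'(a_1)$. By Lemma~\ref{lem:marks} it equals $\lambda_2$.
\end{proof}

\section{Basic $L^p$ estimates}\label{sec:basic}

For lower bounds we use H\"older's inequality. For any set $S$ of configurations,
\begin{equation}\label{eq:lower}
1+d_p(t)\geq\max_\sigma P^t(\sigma,S)\,\mu(S)^{-(1-1/p)} .
\end{equation}
For upper bounds, reversibility gives $d_\infty(2t)\leq d_2(t)^2$. So the case $p=\infty$ of Theorem~\ref{thm:main}, including its constants, follows from the case $p=2$, and we may assume $1<p<\infty$. The operator $f\mapsto P^sf-\mu(f)$ has norm $\lambda_2^s$ on $L^2$ and norm at most $2$ on $L^1$ and $L^\infty$. As in \cite{CSC}, Riesz-Thorin interpolation gives
\begin{equation}\label{eq:interp}
d_p(t+s)\leq2\lambda_2^{c_ps}\,d_p(t),\qquad c_p=2\min\{1/p,1-1/p\}.
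\end{equation}
Since $d_p(0)\leq e^{Cn}$, in particular
\begin{equation}\label{eq:crude}
T_p=O\big(n/(1-\lambda_2)\big).
\end{equation}
From any state, percolation removes all edges with probability at least $e^{-Cn}$, so $1-\lambda_2\geq e^{-Cn}$. Together with $T_p\geq\Tmix$ and the lower bound of \cite{GLP}, this proves Part~\ref{p:slow} of Theorem~\ref{thm:main}.

Our main tool is the following lemma, in which improbable states should be thought of as high.

\begin{lemma}\label{lem:cut}
Let $Q$ be a finite chain, reversible for $\pi>0$, and let $H$ be a function from its states to $\mathbb N$. Let $L\geq1$. Suppose that $Q(y,z)\leq w_j\pi(z)$ for all $y$ and all $z$ with $H(z)=j$. Suppose also that, from every state, the probability that $H\geq j$ at all times $0,\dots,L$ is at most $s_j\in(0,1]$. Then for $t\geq3L$, $1\leq p\leq\infty$ and every state $y$,
\[
\Big\|\frac{Q^t(y,\cdot)}\pi\Big\|_{L^p(\pi)}\leq(t+1)\sum_jw_j^{1-1/p}s_j^{\,t/L-3}.
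\]
\end{lemma}

\begin{proof}
Write $Q^t(y,\cdot)/\pi=\sum_jf_j$, where $f_j$ collects the trajectories on which the minimum of $H$ is $j$. Let $Q_j$ be the restriction of $Q$ to $\{H\geq j\}$. The row sums of $Q_j^i$ are at most $s_j^{\lfloor i/L\rfloor}$, so $\|f_j\|_1\leq s_j^{t/L-1}$. Cutting a trajectory at a time of minimal height and reversing the second part gives
\[
f_j(y')\leq\sum_{i=0}^t\ \sum_{z:H(z)=j}\frac{Q_j^i(y,z)\,Q_j^{t-i}(y',z)}{\pi(z)} .
\]
One of $i$ and $t-i$ is positive, say $i$. Then $Q_j^i(y,z)/\pi(z)\leq w_js_j^{\lfloor(i-1)/L\rfloor}$, and we sum the other factor over $z$. Hence $\|f_j\|_\infty\leq(t+1)w_js_j^{t/L-3}$. Finally, $\|f_j\|_p\leq\|f_j\|_1^{1/p}\|f_j\|_\infty^{1-1/p}$.
\end{proof}

We apply this to the projection used in \cite{LNNP,GSV}. Given the initial configuration $\sigma$, take $V_i=\sigma^{-1}(i)$. The matrix $A$ then evolves as a reversible chain, the \emph{overlap chain}. Both $P^t(\sigma,\cdot)$ and $\mu$ are uniform given $A$, so the $L^p$ distances of the two chains agree. Let $I(A)$ be the mutual information of the joint distribution $A/n$. By Stirling's formula, the stationary distribution of the overlap chain satisfies
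\begin{equation}\label{eq:stirling}
\pi(A)=\exp\big(-nJ(A)+O(\log n)\big),\qquad J(A):=U(\al)+I(A).
\end{equation}
This and all later estimates are uniform in $\sigma$. The term $I(A)$ disappears quickly.

\begin{lemma}\label{lem:forget}
For each $\eps>0$ there are $\delta,C_0$ such that $I(A)\leq\eps$ after any $C_0$ consecutive $\delta$-accurate steps.
\end{lemma}

\begin{proof}
Let $A_i$ be row $i$ of $A$ and put $\phi(A)=\frac1n\sum_i\|A_i-n_i\al\|_1$. All entries of $R$ are at least $(1-g(1))/q$, so $R$ contracts vectors with sum zero by the factor $g(1)<1$ in $\ell_1$. An accurate step therefore gives $\phi(A')\leq g(1)\phi(A)+2\delta$. Since entropy is uniformly continuous, $I(A)$ is small when $\phi(A)$ is.
\end{proof}

\section{Mixing time for $B>\Bh$}\label{sec:low}

We first show that $\|Q_N\|$ controls the probability of staying in $N$ from every initial state.

\begin{lemma}\label{lem:surv}
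Let $B>\Bh$, let $N$ be admissible, and let $\theta\in(0,1)$ exceed $r(\mm)$ for every critical $\mm\in N$. From every state, the phase stays in $N$ for $L=\lceil\sqrt n\rceil$ steps with probability at most $\theta^Le^{o(L)}$.
\end{lemma}

\begin{proof}
Call $N_\eta(\mm_k)$ with $\eta=n^{-1/3}$ the $k$-th \emph{core}, and take $K=n^{1/12}$. The distance from $\Psi(\al)$ to the finite set $\mathcal V$ of critical values is $O(d(\al)^2)$. So by \eqref{eq:typ}, a $K$-typical step from outside the cores increases $\Psi$ by at least
\[
c\max\{n^{-2/3},\mathrm{dist}(\Psi(\al),\mathcal V)\}.
\]
At most $O(\log n)$ such steps can occur in a row. By \eqref{eq:atyp}, a step is atypical with probability $n^{-\omega(1)}$. Splitting time into blocks of length $O(\log n)$, we see that the chain spends $s$ given consecutive times in $N$ outside the cores with probability at most $n^{C}\theta^s$.

Let $Q$ be the phase chain. Within one core, $\pi$ varies by a factor $\exp(O(n^{1/3}))$. For $\al,\al'$ in the same core, Corollary~\ref{cor:dir} therefore gives
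\[
Q_N^s(\al,\al')\leq\big(\pi(\al')/\pi(\al)\big)^{1/2}\|Q_N\|^s\leq e^{O(n^{1/3})}\theta^s .
\]
The same bound holds after summing over the polynomially many $\al'$ in that core.

Now follow a trajectory to its first visit to a core, then to its last visit to that core, then to its next visit to a core, and so on. This splits it into at most $q$ pieces which begin and end in the same core, and at most $q+1$ stretches outside the cores. There are $L^{O(1)}$ choices for the times and the cores. By the Markov property, each choice has probability at most $e^{O(n^{1/3})}\theta^L$.
\end{proof}

\begin{proof}[Proof of Part~\ref{p:low} of Theorem~\ref{thm:main}]
The claimed mixing time is $(1+o(1))t_*$, where
\[
t_*=\big\lceil(1-1/p)\,n\Delta_2/\ln(1/r_2)\big\rceil .
\]
Let $\eps>0$ be small.

For the lower bound, take $N=N_\eta(\mm_2)$ with $\eta$ so small that $\mu(N)\leq e^{-n(\Delta_2-\eps)}$. The largest row sum of $Q_N^t$ is at least its spectral radius. By Corollary~\ref{cor:dir} this is at least $(r_2-\eps)^t$. Now \eqref{eq:lower} gives $T_p\geq t_*-O(\eps n)$.

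For the upper bound, apply Lemma~\ref{lem:cut} to the overlap chain, with $H(A)$ the number of $k\in[q]$ such that $J(A)>\Delta_k+2\eps$. By \eqref{eq:stirling} we can take $w_j=e^{n(\Delta_{j+1}+3\eps)}$ for $j<q$, and $w_q=e^{Cn}$. Let $L=\lceil\sqrt n\rceil+C_0$.

Suppose that $H\geq j\geq1$ for $L$ accurate steps. By Lemma~\ref{lem:forget}, from time $C_0$ on the phase lies in the admissible set $\{U\geq\Delta_j+\eps\}$, whose critical phases have types $j+1,\dots,q$. Lemmas~\ref{lem:acc} and~\ref{lem:surv} thus allow $s_j=(r_{j+1}e^{\eps})^L$ for $1\leq j<q$, and $s_q=\theta^L$ for any fixed $\theta>0$. Take $s_0=1$.

By Lemma~\ref{lem:two}, $r_{j+1}^{t_*}\leq r_2^{jt_*}\leq e^{-(1-1/p)n\Delta_{j+1}}$. So at time $t_*$ every term with $j<q$ is at most $e^{O(\eps n)}$. The last term is at most $1$ if $\theta$ is small. Hence $d_p(t_*)\leq e^{O(\eps n)}$. Since $\lambda_2\to F'(a_1)<1$, inequality \eqref{eq:interp} shows that $d_p$ is $o(1)$ after $O(\eps n)$ more steps.
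\end{proof}

\section{Mixing time for $B=\Bh$}\label{sec:Bh}

Here $\uu$ is degenerate, since percolation from it is critical. We use two estimates from \cite[Lemmas 36 and 37]{GSV}. Call a state \emph{$W$-good} if one color has density at least $(1+W)/q$ and all others have density at most $(1-W/(2q))/q$.
\begin{itemize}
\item For each constant $w$, any state moves to a $wn^{-1/3}$-good state with probability $\Omega(1)$.
\item There are $c_1,c_2,C>0$ such that, for $c_1\leq w\leq c_2n^{1/3}$, a $wn^{-1/3}$-good state moves to a $\frac{13}{12}wn^{-1/3}$-good state with probability at least $e^{-C/w}$.
\end{itemize}

\begin{lemma}\label{lem:gapBh}
For $B=\Bh$ we have $1-\lambda_2=\Omega(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:marks} it suffices to consider the phase chain. Let $N=N_\eta(\mm_1)$ with $\eta$ small. Since $F'(a_1)<1$, sufficiently accurate steps do not leave $N$. By \eqref{eq:cs}, $\|Q-Q_N-Q_{N^c}\|\to0$. By Lemma~\ref{lem:conv}, the second eigenvalue of $Q_N$ tends to $F'(a_1)$. It remains to bound $\|Q_{N^c}\|$ away from $1$.

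An \emph{attempt} consists of one step to a $c_1n^{-1/3}$-good state, then steps which multiply the goodness by $13/12$ until it exceeds $c_2$, and then $O(1)$ sufficiently accurate steps. It stops at its first failure. From a $c_2$-good state, \eqref{eq:map} gives a permutation of $(F(z),\frac{1-F(z)}{q-1},\dots,\frac{1-F(z)}{q-1})$, where $z$ is the largest density. The map $F$ is increasing and strictly concave with fixpoints $1/q$ and $a_1$, so its iterates converge to $a_1$ uniformly on $[(1+c_2)/q,1]$. Thus a successful attempt ends in $N$.

From any state, an attempt succeeds with probability at least some $c>0$, and fails at its $j$-th step with probability $O((12/13)^j)$. So for a small constant $\theta>0$,
\[
E\big[e^{\theta\cdot\mathrm{length}}\,\mathbf 1\{\text{failure}\}\big]\leq1-c/2 .
\]
Summing over the number of attempts shows that the hitting time $\tau$ of $N$ has $E[e^{\theta\tau}]<\infty$ from every state. Hence the spectral radius $\|Q_{N^c}\|$ is at most $e^{-\theta}$.
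\end{proof}

\begin{proof}[Proof of Part~\ref{p:Bh} of Theorem~\ref{thm:main}]
The upper bound follows from Lemma~\ref{lem:gapBh} and \eqref{eq:crude}.

For the lower bound let $S_\varrho=\{\sigma:\|\al-\uu\|\leq\varrho n^{-1/3}\}$. From $S_1$ all color classes are in the critical window, so the sum of the squared component sizes, divided by $n^{4/3}$, is tight \cite{Aldous}. By Chebyshev's inequality there is a constant $\varrho\geq1$ with $P(\sigma,S_\varrho)\geq1/2$ for all $\sigma\in S_1$.

Since $\psi''(1/q)=0$, we have $\Psi(\al)-\Psi(\uu)=O(1/n)$ on $S:=S_\varrho$. Stirling's formula then gives $\mu(S_1)\geq c\mu(S)$. As $P$ is positive semidefinite, Jensen's inequality for the spectral measure of $\mathbf 1_S$ yields
\[
\max_\sigma P^t(\sigma,S)\geq\frac{\langle\mathbf 1_S,P^t\mathbf 1_S\rangle_\mu}{\mu(S)}\geq\Big(\frac{\langle\mathbf 1_S,P\mathbf 1_S\rangle_\mu}{\mu(S)}\Big)^t\geq(c/2)^t .
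\]
On the other hand $\mu(S)\leq e^{-\Omega(n)}$, because $\uu$ does not maximize $\Psi$ \cite[Lemma 2]{GSV}. By \eqref{eq:lower}, $T_p=\Omega(n)$.
\end{proof}

\section{Fast mixing for $B<\Bu$}\label{sec:high}

In this regime we cannot afford the polynomial factor in \eqref{eq:stirling}, so we use a finer height. Discard the empty parts $V_i$ and, for the overlap chain, define
\[
Z(A)=\sum_i\frac{\|A_i-n_i\uu\|^2}{n_i}\leq n,\qquad H=\lfloor Z\rfloor .
\]

\begin{lemma}\label{lem:tail}
Let $B<\Bu$. There is a constant $L$ such that, from every state and for every $j$, the probability that $Z\geq j$ at time $L$ is at most $Ce^{-cj}$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $B(1/q+\eta)<1$. The only critical phase is $\uu$. By Lemma~\ref{lem:gain}, sufficiently accurate steps increase $\Psi$ by a constant until they reach $N_\eta(\uu)$. They then stay there, because $\al R=\uu$ on this set. So for some constant $L$, the phase at time $L-1$ lies in $N_\eta(\uu)$ with probability $1-Le^{-cn}$. This error is acceptable because $Z\leq n$.

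In the next step, reveal and color the components which meet $V_i$ one at a time. There are at most $n_i$ of them. Given the past, the size of each is dominated by the total progeny of a uniformly subcritical branching process, which has an exponential tail. Thus $A'_{il}-n_i/q$ is a sum of at most $n_i$ martingale differences $X$ with $E[e^{\theta X}\mid\text{past}]\leq e^{C\theta^2}$ for $|\theta|\leq c$. It follows that
\[
\Pr(|A'_{il}-n_i/q|\geq y)\leq2e^{-cy^2/n_i}
\]
for $0\leq y\leq n_i$, and larger deviations are impossible. A union bound over $i,l$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:dens}
Let $B<\Bu$. The overlap chain satisfies $Q(A,A')\leq Ce^{qZ(A')}\pi(A')$ for all $A,A'$.
\end{lemma}

\begin{proof}
Let $\chi=\prod_i(n_i+1)^{-(q-1)/2}$. Suppose that percolation leaves $\ell_i$ isolated vertices in $V_i$. Coloring these last shows that any $A'$ has conditional probability at most $C\prod_i(\ell_i+1)^{-(q-1)/2}$. By Part~\ref{rg:iso} of Lemma~\ref{lem:rg} and H\"older's inequality, $Q(A,A')\leq C\chi$.

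Write $\mu(\tau)=\kappa_nq^{-n}\exp(\beta n^2\|\al(\tau)-\uu\|^2/2)$, where $\beta=-\ln(1-B/n)$ and $\kappa_n$ is a normalizing factor. By Lemma~\ref{lem:tail} and stationarity, $\mu(Z\leq C)\geq1/2$ for some $C$. On this event the exponential is bounded, since $n\|\al-\uu\|^2\leq Z$. Hence $\kappa_n\geq c$, and $\mu(\tau)\geq cq^{-n}$ for every $\tau$.

It follows that $\pi(A')$ is at least a constant times a product of multinomial probabilities. By Stirling's formula and the bound of relative entropy by $\chi^2$-divergence, this product is at least $c\chi e^{-qZ(A')}$.
\end{proof}

\begin{proof}[Proof of Part~\ref{p:high} of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cut} with $p=\infty$, $w_j=Ce^{qj}$ and $s_j=\min\{1,Ce^{-cj}\}$. For a large constant $t$ the sum is bounded, so $d_\infty(t)=O(1)$. Since $\lambda_2\to0$, we get $d_2(t+1)\to0$ and therefore $d_\infty(2t+2)\to0$.
\end{proof}

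\section{Mixing time at $B=\Bu$}\label{sec:Bu}

Write $\mm_1=(a,b,\dots,b)$ and $\Delta=U(\mm_1)=\Psi(\uu)-\Psi(\mm_1)$, which is positive by \cite[Lemma 2]{GSV}. We have $F(a)=a$ and $F'(a)=M=1$. Define
\begin{equation}\label{eq:Gamma}
\kappa=-\frac{F''(a)}2>0,\qquad D=\frac{(q-1)b}{q(1-Bb)},\qquad \Gamma=e_0\Big(\frac{D\kappa^2}4\Big)^{1/3},
\end{equation}
where $e_0$ is the lowest eigenvalue of $-\partial^2+w^4-2w$ on $L^2(\mathbb R)$. This operator equals $(-\partial+w^2)(\partial+w^2)$, and $e^{-w^3/3}\notin L^2(\mathbb R)$, so $e_0>0$.

\subsection{The limiting diffusion}

Let $\mathcal Y$ be the diffusion with generator $\mathcal L=D\partial^2-\kappa y^2\partial$. This is the usual normal form of a noisy saddle-node (see, e.g., \cite{HS}). It cannot explode to $+\infty$. Let $\zeta$ be the time at which it explodes to $-\infty$.

\begin{lemma}\label{lem:diff}
For each $\eps\in(0,\Gamma)$ there are $c,C,\varrho$ such that for all $t\geq1$,
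\[
\sup_y{\Pr}_y(\zeta>t)\leq Ce^{-(\Gamma-\eps)t},\qquad
\inf_{|y|\leq1}{\Pr}_y\Big(\sup_{s\leq t}|\mathcal Y_s|<\varrho,\ |\mathcal Y_t|<1\Big)\geq ce^{-(\Gamma+\eps)t}.
\]
\end{lemma}

\begin{proof}
Conjugation by $e^{\kappa y^3/(6D)}$ turns $-\mathcal L$ into $-D\partial^2+\kappa^2y^4/(4D)-\kappa y$. The substitution $y=(2D/\kappa)^{1/3}w$ shows that its lowest eigenvalue is $\Gamma$. The lowest Dirichlet eigenvalue on $[-\varrho,\varrho]$ tends to $\Gamma$ as $\varrho\to\infty$. The eigenfunction expansion on that interval gives the second bound.

For the first bound, the ground state provides a function $\varphi>0$ with $\mathcal L\varphi=-\Gamma\varphi$. Take a large $y_0$ and a smooth $v:\mathbb R\to[1,3]$ with $v(y)=2-4\Gamma/(\kappa y)$ for $|y|\geq y_0$. In that range $\mathcal Lv=-4\Gamma+O(|y|^{-3})\leq-\Gamma v$. For small $\delta>0$, the function $f=\varphi+\delta v\geq\delta$ then satisfies $\mathcal Lf\leq-(\Gamma-\eps)f$ everywhere. Hence ${\Pr}_y(\zeta>t)\leq\delta^{-1}f(y)e^{-(\Gamma-\eps)t}$.

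Since ${\Pr}_y(\zeta>t)$ increases with $y$, this bound is uniform over $y\leq y_0$. For $y>y_0$, the inequality for $v$ shows that the hitting time $\tau$ of $y_0$ has $E_y[e^{\Gamma\tau}]\leq3$. The strong Markov property finishes the proof.
\end{proof}

\subsection{Staying near the majority phase}

Fix a small $\eta>0$ and let $N=N_\eta(\mm_1)$. Let $z_t$ be the largest color density and $Y_t=n^{1/3}(z_t-a)$.

\begin{lemma}\label{lem:stay}
Let $\eps\in(0,\Gamma)$, let $K$ be a sufficiently large constant, and let $L=\lceil Kn^{1/3}\rceil$.
\begin{enumerate}
\item\label{s:up} From every state, the phase stays in $N$ for $L$ steps with probability at most $e^{-(\Gamma-\eps)K}$.
\item\label{s:low} From every state in $N$ with $|Y_0|\leq1$, the phase stays in $N$ for $L$ steps and ends with $|Y_L|\leq1$ with probability at least $e^{-(\Gamma+\eps)K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
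Rename the colors at each step so that the giant has color $1$. While the phase is in $N$, and outside an exponentially unlikely event,
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t=n^{1/3}\big(F(z_t)-z_t\big)+n^{-1/6}\xi_t,
\end{equation}
where $\xi_t$ is the first coordinate of the vector $\xx$ in Lemma~\ref{lem:clt}.

Suppose first that $Y_t$ stays bounded. The first term of \eqref{eq:Y} is then $(-\kappa Y_t^2+o(1))n^{-1/3}$. With high probability $\|\xx\|\leq n^{1/4}$ at all $L$ steps, so from time $1$ on the phase is $\mm_1+o(1)$. By Lemma~\ref{lem:clt}, $\xi_t$ then has conditional mean $O(n^{-1/4})$, bounded fourth moment, and variance tending to $\frac b{1-Bb}(1-\frac1q)(1+M)=2D$. The diffusion approximation theorem \cite[Chapter 7, Theorem 4.1]{EK} shows that if $Y_0\to y$, then $Y_{\lfloor sn^{1/3}\rfloor}$ converges in law to $\mathcal Y_s$ started at $y$, up to the exit from any bounded interval. Part~\ref{s:low} follows from Lemma~\ref{lem:diff}, applied with $\eps/2$, and compactness of $[-1,1]$.

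For Part~\ref{s:up} we must also control large values of $|Y|$. Let $\varrho$ be large and let $W_t=n^{-1/6}\sum_{s<t}\xi_s$, stopped on leaving $N$. By Doob's inequality, with probability $1-O(\varrho^{-2})$ we have $|W_t|\leq\varrho/4$ for all $t\leq n^{1/3}$. On $N$ we have $z-F(z)\geq c(z-a)^2$. So on this event $X_t=Y_t-W_t$ is nonincreasing, and
\[
X_{t+1}\leq X_t-cn^{-1/3}X_t^2\qquad\text{whenever }|X_t|\geq\varrho/2 .
\]
As long as $X_t\geq\varrho/2$, the quantity $1/X_t$ grows by $cn^{-1/3}$ per step. Hence within $n^{1/3}$ steps the chain leaves $N$ or has $Y_t\leq\varrho$. If $Y_0\leq-\varrho$, then $1/|X_t|$ starts at or below $1/\varrho$. Since $|X_t|=O(n^{1/3})$, it falls by $c'n^{-1/3}$ per step, so the chain leaves $N$ within $n^{1/3}$ steps.

Between these two stages we use the diffusion limit. From $Y_0\in[-\varrho,\varrho]$, the chain stays in $N$ without going below $-\varrho$ for $(K-3)n^{1/3}$ steps with probability at most $\sup_y{\Pr}_y(\zeta>K-3)+o(1)$. Altogether, the probability in Part~\ref{s:up} is at most
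\[
Ce^{-(\Gamma-\eps/2)(K-3)}+O(\varrho^{-2})+o(1).
\]
Choose $K$ large, and then $\varrho$ large.
\end{proof}

The last lemma says that the chain cannot be delayed anywhere else.

\begin{lemma}\label{lem:else}
For each small $\eta>0$ there are $\delta,C_1$ with the following property. If $\al_0,\dots,\al_t$ are joined by $\delta$-accurate steps and avoid $N_\eta(\uu)$, then $\al_s\in N_\eta(\mm_1)$ for $C_1\leq s\leq t-C_1$.
\end{lemma}

\begin{proof}
Otherwise, let $\delta\to0$ and $C_1\to\infty$. By compactness we obtain a sequence $(\al_s)_{s\in\mathbb Z}$ with $\al_{s+1}=\al_sR(\al_s,\gamma_s)$, which stays at distance at least $\eta$ from $\uu$ and in which $\al_0$ is not critical. By Lemma~\ref{lem:mono}, $\Psi(\al_s)$ is nondecreasing, so its increments tend to $0$ as $s\to\pm\infty$. All limit points at both ends are therefore critical, and hence are permutations of $\mm_1$. So $\Psi(\al_s)$ is constant, and Lemma~\ref{lem:mono} makes $\al_0$ critical, a contradiction.
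\end{proof}

\begin{proof}[Proof of Part~\ref{p:Bu} of Theorem~\ref{thm:main}]
Let $t_*=\lceil(1-1/p)\Delta n^{4/3}/\Gamma\rceil$ and let $\eps>0$ be small. Choose $\eta$ so that $U\leq\eps$ on $N_\eta(\uu)$ and $|U-\Delta|\leq\eps$ on $N$.

Iterating Part~\ref{s:low} of Lemma~\ref{lem:stay} gives $\max_\sigma P^t(\sigma,N)\geq e^{-(\Gamma+\eps)K\lceil t/L\rceil}$. Since $\mu(N)\leq e^{-n(\Delta-2\eps)}$, inequality \eqref{eq:lower} gives $T_p\geq t_*-O(\eps n^{4/3})$.

For the upper bound, let $H(A)$ be the number of the thresholds $2\eps$ and $\Delta+2\eps$ which $J(A)$ exceeds. By \eqref{eq:stirling} we can take $w_0=e^{3\eps n}$, $w_1=e^{(\Delta+3\eps)n}$ and $w_2=e^{Cn}$. Use blocks of length $L+C_0+2C_1$.

Suppose that $H\geq1$ throughout a block of accurate steps. By Lemma~\ref{lem:forget} the phase avoids $N_\eta(\uu)$ from time $C_0$ on. By Lemma~\ref{lem:else} it then stays in $N$ for $L$ steps from time $C_0+C_1$. During those steps $J\leq\Delta+2\eps$, so $H=1$. We can therefore take $s_0=1$, $s_1=2e^{-(\Gamma-\eps)K}$ and $s_2=e^{-cn}$, with $K\geq1/\eps$.

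Lemma~\ref{lem:cut} now gives $d_p(t_*)\leq e^{O(\eps n)}$. The bound $\Tmix=O(n^{1/3})$ of \cite{GSV} implies $1-\lambda_2=\Omega(n^{-1/3})$. By \eqref{eq:interp}, $d_p$ is $o(1)$ after $O(\eps n^{4/3})$ further steps. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aldous} D.~Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. \emph{Ann. Probab.} 25, 1997.
\bibitem{BGZ} A.~Blanca, R.~Gheissari and X.~Zhang. Mean-field Potts and random-cluster dynamics from high-entropy initializations. arXiv:2404.13014.
\bibitem{BS} A.~Blanca and A.~Sinclair. Dynamics for the mean-field random-cluster model. \emph{RANDOM}, 2015.
\bibitem{BSo} A.~Blanca and Z.~Song. Cutoff for the Swendsen-Wang dynamics on the complete graph. arXiv:2507.20482.
\bibitem{BR} B.~Bollob\'as and O.~Riordan. Asymptotic normality of the size of the giant component via a random walk. \emph{J. Combin. Theory Ser. B} 102, 2012.
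\bibitem{BR2} B.~Bollob\'as and O.~Riordan. Exploring hypergraphs with martingales. \emph{Random Structures Algorithms} 50, 2017.
\bibitem{CSC} G.-Y.~Chen and L.~Saloff-Coste. The cutoff phenomenon for ergodic Markov processes. \emph{Electron. J. Probab.} 13, 2008.
\bibitem{CDFR} C.~Cooper, M.~Dyer, A.~Frieze and R.~Rue. Mixing properties of the Swendsen-Wang process on the complete graph and narrow grids. \emph{J. Math. Phys.} 41, 2000.
\bibitem{EK} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Swendsen-Wang algorithm on the mean-field Potts model. \emph{Random Structures Algorithms} 54, 2019. arXiv:1502.06593.
\bibitem{GLP} R.~Gheissari, E.~Lubetzky and Y.~Peres. Exponentially slow mixing in the mean-field Swendsen-Wang dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
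\bibitem{GMT} S.~Goel, R.~Montenegro and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11, 2006.
\bibitem{GJ} V.~Gore and M.~Jerrum. The Swendsen-Wang process does not always mix rapidly. \emph{J. Stat. Phys.} 97, 1999.
\bibitem{HS} D.~Hathcock and J.~Sethna. Reaction rates and the noisy saddle-node bifurcation: Renormalization group for barrier crossing. arXiv:1902.07382.
\bibitem{JL} S.~Janson and M.~Luczak. Susceptibility in subcritical random graphs. \emph{J. Math. Phys.} 49, 2008.
\bibitem{Kifer} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40, 1981.
\bibitem{KL} S.~Kim and J.~Lee. Sharp mixing time asymptotics of Glauber dynamics for the Curie-Weiss-Potts model at low temperatures. arXiv:2602.19545.
\bibitem{Lee} J.~Lee. Energy landscape and metastability of Curie-Weiss-Potts model. \emph{J. Stat. Phys.} 187, 2022.
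\bibitem{LNNP} Y.~Long, A.~Nachmias, W.~Ning and Y.~Peres. A power law of order $1/4$ for critical mean field Swendsen-Wang dynamics. \emph{Mem. Amer. Math. Soc.} 232, 2014.
\bibitem{OC} N.~O'Connell. Some large deviation results for sparse random graphs. \emph{Probab. Theory Related Fields} 110, 1998.
\bibitem{Simon} B.~Simon. Semiclassical analysis of low lying eigenvalues I. \emph{Ann. Inst. H. Poincar\'e Sect. A} 38, 1983.
\end{thebibliography}

\end{document}
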